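# Deterministic Compression Does Not Scale: Tight Communication Bounds for Any Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent random sparsification lets each of $n$ workers send less as $n$ grows. Many compressors in use, such as Top-$k$ and sign, are deterministic, and no comparable guarantee is known for them. We prove that none is possible. Let $K$ be the iteration complexity of accelerated gradient descent on a smooth convex or strongly convex problem in high dimension $d$. Every deterministic protocol needs the time of $\Omega(dK)$ uploaded bits, even if all workers upload in parallel and broadcast is free. With point-to-point messages it needs $\Omega(ndK)$ bits in total. Both bounds hold for quadratics, allow arbitrary messages and unlimited local computation, and are attained up to a constant factor. In the strongly convex case this gives the deterministic point-to-point complexity $\Theta(nd\sqrt{L/\mu}\,\log(1/\varepsilon))$. Randomness is therefore necessary for the savings that independent sampling provides.

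## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the smooth convex function $f_i$ is known only to worker $i$, and a server must output an approximate minimizer. Write $\kappa=L/\mu$ for the condition number.

Mishchenko, Hanzely and Richtárik [1] showed that parallel gradient descent communicates far more than it has to. Its rate survives when each worker sends an independently sampled $1/n$ fraction of the coordinates. We ask whether such savings can be obtained without randomness, by any method at all.

### 1.1 From independent sampling to deterministic compression

For $n\le d$, the method ISEGA of [1] uploads $\tilde O(d(1+\kappa/n))$ numbers per worker. Acceleration improves this to $\tilde O(d(1+\sqrt{\kappa/n}))$ [2, 3]. Uncompressed accelerated gradient descent (AGD) uploads $\tilde O(d\sqrt\kappa)$ numbers per worker, whatever $n$ is.

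Deterministic compressors converge when combined with error feedback [4, 5]. However, their known advantages require extra structure, such as rare features [6].

Existing lower bounds do not explain this gap. Those of [3, 9] restrict the iterates to certain linear spans, and in [3] the compressor is chosen by the adversary. For unrestricted protocols, Tsitsiklis and Luo [7] proved a bound of order $d\log(1/\varepsilon)$. Alistarh and Korhonen [8] raised it to roughly $nd\log(1/\varepsilon)$ for point-to-point messages and left the dependence on $\kappa$ open. The bounds of [10, 11] concern exact or relative-error solutions and do not determine this dependence either.

The closest result is due to Woodworth and Srebro [12]. They separate deterministic from randomized methods by counting gradient and proximal oracle calls. A protocol is not limited to such calls: it may send a single bit that depends on all of $f_i$.

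### 1.2 From unaveraged errors to a lower bound

Suppose each worker holds a vector and has sent $\delta d$ bits about it, for a small constant $\delta$. Exponentially many vectors remain consistent with each message. Now draw a new random direction $w$. Every worker still has a consistent vector whose inner product with $w$ takes a prescribed constant value. Thus all the vectors may share a large component that the protocol has not seen, although it has received $n\delta d$ bits.

We repeat this step to build a chain of hidden directions, as in the classical lower bound for AGD [14]. Each link costs the protocol another $\delta d$ bits per worker. There are two difficulties. The inner products must be prescribed almost exactly, since constant errors would destroy the chain. Also, all other directions must be penalized, by workers who cannot be told the chain in advance.

### 1.3 Beyond the parallel model and further contributions

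- We prove that deterministic protocols gain no communication time from additional workers (Theorem 1).
- We prove that with point-to-point messages their total traffic grows linearly in $n$ (Theorem 2).
- We match both bounds with a method that uses a constant number of bits per coordinate in each direction (Theorem 3). This answers the question of [8] for deterministic protocols in high dimension.

| | Parallel upload time | Point-to-point total |
|---|---|---|
| Randomized upper bound, in numbers | $\tilde O(d+d\sqrt{\kappa/n})$ [3] | $\tilde O(nd+d\sqrt{n\kappa})$ [13] |
| Earlier deterministic upper bound, in bits | | $\tilde O(nd\kappa)$ [8] |
| Earlier unrestricted lower bound, in bits | | $\tilde\Omega(nd)$ [8] |
| **Deterministic complexity, in bits** | $\Theta(d\sqrt\kappa\log\frac1\varepsilon)$ | $\Theta(nd\sqrt\kappa\log\frac1\varepsilon)$ |

*Table 1: The strongly convex case, normalized so that $\mu R^2=1$. The last row is proved here.*

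## 2 Practical Implications and Limitations

### 2.1 Main limitation

Our lower bounds are worst-case and asymptotic. The dimension must exceed a polynomial in the inverse accuracy times $\log n$, and we have not optimized the constants. The bounds do not preclude good behavior of Top-$k$ on typical data. We prove no lower bound for randomized protocols.

### 2.2 Practical implications

**Greedy compressors.** Top-$k$, sign and deterministic low-rank compression cannot beat the bit complexity of quantized AGD by more than a constant factor. This remains true with any error feedback or momentum.

**Local work and second-order information.** Local steps, exact subproblem solvers and compressed Hessians are all covered, since we do not restrict local computation.

**Worker selection.** With point-to-point messages, no cyclic or adaptive deterministic schedule reproduces the benefit of sampling workers at random.

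**Independent sampling.** Suppose a transmitted number takes logarithmically many bits. Then ISEGA beats every deterministic method once $n\gg\sqrt\kappa$, although it is not accelerated. The accelerated method of [2, 3] wins by a factor $\tilde\Omega(\sqrt{\min\{n,\kappa\}})$.

## 3 Lower Bounds

### 3.1 Technical assumptions

The parameters $L,R,\varepsilon>0$ and $\mu\ge0$ are known to everyone. The server must output $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\|\nabla f_i(0)\|\le LR$. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 2.** For a sufficiently large absolute constant $C_0$,
$$n\ge4,\qquad L\ge C_0\mu,\qquad LR^2\ge C_0\varepsilon,\qquad d\ge (LR^2/\varepsilon)^{C_0}\ln n .$$

The iteration complexity of AGD is of order
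$$K=\sqrt{L/\mu}\;\ln\!\big(1+\sqrt{\mu R^2/\varepsilon}\big).$$
For $\mu=0$ we take the limit $K=\sqrt{LR^2/\varepsilon}$.

### 3.2 Communication models

In the **parallel model**, time proceeds in *ticks*. In each tick every worker writes one bit on a public board. The bit depends on the worker's function and on the board so far. The output depends on the final board.

Broadcast is free in this model, because workers can compute anything the server knows. A round whose longest upload has $b\ge1$ bits takes $O(b)$ ticks.

In the **point-to-point model**, time proceeds in *exchanges*. Based on its history, the server picks a worker and sends it one bit. The worker returns one bit that depends on its function and on its own past exchanges, including the bit just received. Up to constant factors, this is the coordinator model of [8].

The only restriction on protocols is that messages are Borel functions of the coefficients of quadratic inputs.

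### 3.3 Complexity of deterministic protocols

**Theorem 1.** *Let Assumption 2 hold. A deterministic parallel protocol that solves (1) for all quadratics satisfying Assumption 1 uses at least $c\,dK$ ticks in the worst case.*

In the point-to-point model the server may spend its whole budget on a few workers. Randomized methods profit from this freedom, but deterministic ones do not.

**Theorem 2.** *Let Assumption 2 hold. A deterministic point-to-point protocol that solves (1) for all quadratics satisfying Assumption 1 uses at least $c\,ndK$ exchanges in the worst case.*

### 3.4 The hard instance

Let $\mathbb R^d=V_0\oplus\dots\oplus V_T$ be an orthogonal decomposition, with unit vectors $v_j\in V_j$. Write $x=x_\perp+\sum_j z_jv_j$, where $x_\perp$ is orthogonal to every $v_j$. Define
$$Ex=x_\perp+\sum_{j<T}(z_j-z_{j+1})v_j\ \in\ \mathcal H:=v_T^\perp .$$

**Definition 1.** An *$a$-chain* is a matrix $E^\top AE$, where $A$ is symmetric on $\mathcal H$, satisfies $aI\preceq A\preceq a^{-1}I$, and has zero blocks between $V_j\cap\mathcal H$ and $V_l\cap\mathcal H$ whenever $|j-l|>2$.

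The next statement is the core of the paper. Put $n_0=\lfloor n/4\rfloor$.

**Proposition 1.** *There are absolute constants $a,c,C>0$ with the following property. Let $n\ge4$, $T\ge2$, $0<\zeta<1/2$ and $d\ge(T/\zeta)^C\ln n$. Consider a deterministic protocol in which worker $i$ holds a matrix $0\preceq Q_i\preceq2I$, and the first $2n_0$ workers also hold a common unit vector $v_0$. Suppose it uses at most $c\,dT$ ticks or at most $c\,ndT$ exchanges. Then for some input there is an $a$-chain $M$, starting at $v_0$, such that*
$$\Big\|\frac1n\sum_iQ_i-M\Big\|\le\zeta\qquad\text{and}\qquad\langle v_T,\hat x\rangle=0 .$$

The true solution, in contrast, reaches the end of the chain.

**Lemma 1.** *Let $M$ be an $a$-chain with $a$ as above. Let $\alpha>0$ be below a small absolute constant, $T\ge\alpha^{-1/2}$, $\lambda=4\sqrt{\alpha/a}$ and $x=(M+\alpha I)^{-1}v_0$. Then:*

1. *$u^\top(M+\alpha I)u\ge c\sqrt\alpha\,\langle v_j,u\rangle^2$ for all $u$ and $j\in\{0,T\}$;*
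2. *$\|x\|\le C\alpha^{-3/4}$;*
3. *$|\langle v_T,x\rangle|\ge\alpha^{-1/2}e^{-\lambda T}$.*

## 4 A Matching Method

Fix $\rho>0$ and define a compressor $\mathcal C$ as follows. If $\|v\|\le\rho$, set $\mathcal C(v)=0$. Otherwise take the least integer $h$ with $\|v\|\le2^h\rho$, and round $v$ to a $(2^h\rho/20)$-net of the ball of radius $2^h\rho$. This takes $O(d+\log(2+h))$ bits and ensures
$$\|\mathcal C(v)-v\|\le\|v\|/10+\rho .\tag{2}$$

Algorithm 1 combines the averaging form of acceleration [21, 22] with predictive quantization. Related accelerated methods appear in [23, 24]. We include it to show that the lower bounds lose no logarithmic factor.

**Algorithm 1.**

*Input:* $N$, a point $x^0$ with $\|x^0-x^*\|\le R$, and vectors $h_i$, known to the server and to worker $i$, with $\|\nabla f_i(x^0)-h_i\|\le LR$.

Set $\gamma=\frac1{144L}$, $\rho=\frac{LR}{5\sqrt N}$, $y^1=0$, $\tilde S_i^0=0$ and $\hat S_i^1=h_i$. For $k=1,\dots,N$:

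1. Everyone computes $z^k=x^0-\gamma y^k$ and $x^k=\frac2{k(k+1)}\sum_{l\le k}l z^l$.
2. Worker $i$ forms $S_i^k=\sum_{l\le k}l\,\nabla f_i(x^l)$ and sends $\mathcal C(S_i^k-\hat S_i^k)$.
3. The server and worker $i$ set $\tilde S_i^k=\hat S_i^k+\mathcal C(S_i^k-\hat S_i^k)$ and $\hat S_i^{k+1}=\tilde S_i^k+\frac{k+1}k(\tilde S_i^k-\tilde S_i^{k-1})$.
4. The server sends $\mathcal C(\frac1n\sum_i\hat S_i^{k+1}-y^k)$ to all workers. Everyone adds it to $y^k$ to obtain $y^{k+1}$.

**Theorem 3.** *Algorithm 1 satisfies $f(x^N)-f(x^*)\le146LR^2/N^2$, and each message has $O(d+\log N)$ bits. Under Assumptions 1 and 2, its restarted version solves (1) in $O(K)$ iterations.*

**Corollary 1.** *Under Assumptions 1 and 2, the deterministic complexity of (1) is $\Theta(dK)$ ticks in the parallel model and $\Theta(ndK)$ exchanges in the point-to-point model.*

## A Table of Frequently Used Notation

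| Symbol | Meaning |
|---|---|
| $\pi$ | the Gaussian measure $N(0,I_d/d)$ |
| $P_Y$ | orthogonal projector onto $Y$ |
| $w_j,\ v_j$ | planted directions and their orthonormalized versions |
| $\mathcal G,\ Y,\ \nu$ | a link worker's remaining inputs, free subspace and normalized measure |
| $\mathcal R,\ \beta$ | the wall workers' remaining inputs and their risk |
| $\tau$ | tolerance of the construction |

## B Future Work

- **Small dimension.** How small can $d$ be in Theorems 1 and 2?
- **Total upload with free broadcast.** If silent workers cost nothing and broadcast is free, Theorem 1 gives only $\Omega(dK)$. We do not determine the dependence on $n$ for this cost.
- **Amount of randomness.** How many random bits are needed to recover the savings of [1, 3]?

## C Proofs for Section 3

### C.1 Key techniques

We use three standard facts.

**(F1)** [19] A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\Lambda^2)}$. In particular, if $B$ has rank at most $m$ and $w\sim\pi$, then $\|Bw\|\le\|B\|(\sqrt m+u)/\sqrt d$ except with probability $e^{-u^2/2}$.

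**(F2)** [19] For $p\le q$, the singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$.

**(F3)** [18] Every probability measure $\nu$ on $\mathbb R^d$ has a coupling $(b,b')$ with $\pi$ such that $\mathbb E\|b-b'\|^2\le\frac2d\mathrm{KL}(\nu\|\pi)$.

Fix the constants
$$\eta=10^{-5},\qquad s=\eta^2/8,\qquad\theta^2=s/100,\qquad\delta=\theta^2/10^5 .$$
The tolerance $\tau$ is chosen at the end. It satisfies $\tau\le1/(CT)$ for a large $C$. We set $m=\lceil\tau^{-4}\rceil$ and $r=\lceil\tau^{-8}\rceil$, and assume $d\ge\tau^{-10}\ln n$.

The first $2n_0$ workers are *wall workers*, arranged in pairs. They penalize directions outside the chain. The next $2n_0$ are *link workers*, split into an even and an odd group of size $n_0$. They couple consecutive directions of the chain. Any remaining workers have $Q_i=0$. Note that $n\le7n_0$.

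### C.2 Useful lemmata: link workers

A link worker has $Q_i=G_i^\top G_i$, where $G_i\in\mathbb R^{m\times d}$ and $\|G_iG_i^\top-I\|\le\eta$.

A *family* is a Borel set $\mathcal G$ of such matrices, together with a *free subspace* $Y\subseteq\mathbb R^m$ such that $P_{Y^\perp}G$ is the same for all $G\in\mathcal G$. Its *size* is the measure of $\{P_YG:G\in\mathcal G\}$ when the rows, in an orthonormal basis of $Y$, are independent with law $\pi$. Sizes are always positive and at most $1$. Let $\nu$ be this measure normalized on $\mathcal G$.

The family is *$s'$-spread* if
$$\nu\{y^\top Gu>\eta\}\le e^{-s'd}\qquad\text{for all unit vectors }y\in Y,\ u\in\mathbb R^d .$$
A subset of relative size at least $e^{-bd}$ is then $(s'-b)$-spread.

To *freeze* a unit vector $y\in Y$ means to fix a value of $G^\top y$ and replace $Y$ by $Y\cap y^\perp$. The next lemma is a Gaussian form of density restoration [15].

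**Lemma 2.** *Any unit $y\in Y$ can be frozen without decreasing the size. If the family is not $2s$-spread, some $y$ can be frozen so that the size grows by a factor of at least $e^{2sd}$.*

*Proof.* Under the Gaussian measure, $G^\top y$ has law $\pi$ and is independent of the other free rows. Let $\mathcal S\subseteq\mathbb R^d$ have positive measure. By Fubini's theorem, some value in $\mathcal S$ multiplies the size by at least $\nu\{G^\top y\in\mathcal S\}/\pi(\mathcal S)$. For the first claim take $\mathcal S=\mathbb R^d$. For the second take $y,u$ that violate spreadness and $\mathcal S=\{g:\langle g,u\rangle>\eta\}$, for which $\pi(\mathcal S)\le e^{-4sd}$. ∎

Repeated freezing therefore makes any family $2s$-spread.

In a spread family, the image of a random vector can be prescribed. This is a vector-valued relative of the Frankl–Rödl theorem [16]. The proof combines a second moment bound with concentration, as in [17].

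**Lemma 3 (coarse steering).** *Let $\mathcal G$ be $s$-spread, $0<\vartheta\le4\theta$ and $N=\vartheta^2d\ge Cm$. Let $t\in Y$ with $\|t\|\le\vartheta$. Except with probability $2e^{-N/40000}$ over $w\sim\pi$,*
$$\nu\{\|P_YGw-t\|\le\vartheta/2\}\ge e^{-2N}.$$

*Proof.* Put $g=G^\top t$, so that $\|g\|^2\le2\vartheta^2$. Define
$$Z(w)=\int\exp\big(d\langle g,w\rangle-d\|g\|^2/2\big)\,d\nu(G).$$
Then $\mathbb EZ=1$ and $\mathbb EZ^2=\iint e^{d\langle g,g'\rangle}d\nu\,d\nu$.

For fixed $g'$, spreadness gives $\langle g,g'\rangle\le2\eta\vartheta^2$ outside a set of measure $e^{-sd}$. On that set, $\langle g,g'\rangle\le2\vartheta^2\le s$. Hence $\mathbb EZ^2\le2e^{2\eta N}$, and the Paley–Zygmund inequality gives
$$\mathbb P(Z\ge1/2)\ge e^{-2\eta N}/8 .$$

The function $\ln Z$ is $\sqrt{2N}$-Lipschitz in the standard Gaussian vector $\sqrt d\,w$. Since $2\eta<1/40000$ and $N$ is large, the last display and (F1) force $\mathbb E\ln Z\ge-N/100$. Using (F1) again, $Z\ge e^{-N/50}$ except with probability $e^{-N/40000}$.

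Let $Z'$ be the part of the integral over matrices with $\|P_YGw-t\|>\vartheta/2$. The exponential factor shifts the mean of $w$ to $g$, and $\|P_YGg-t\|\le\eta\vartheta$. By (F1),
$$\mathbb EZ'\le\sup_G\mathbb P\big(\|Gw\|>(1/2-\eta)\vartheta\big)\le e^{-N/10}.$$
So $Z'\le e^{-N/20}$ except with probability $e^{-N/20}$.

Outside both exceptional events, $Z-Z'\ge e^{-N/2}$. The matrices contributing to $Z-Z'$ have $\langle g,w\rangle=\langle t,P_YGw\rangle\le3\vartheta^2/2$, so their integrand is at most $e^{3N/2}$. The claim follows. ∎

**Lemma 4 (fine steering).** *Let $\mathcal G$ be $(s+40\theta^2)$-spread, and let $t\in Y$ with $\|t\|\le2\theta$. Except with probability $e^{-\tau^3d}$ over $w\sim\pi$,*
$$\nu\{\|Gw-t\|\le\tau\}\ge e^{-40\theta^2d}.$$

*Proof.* Let $k_0=\lceil\log_2(1/\tau)\rceil$. Write $w=\sum_{k=1}^{k_0}c_kw^{(k)}$ with independent $w^{(k)}\sim\pi$, where $c_k=\bar c\,(3/4)^k$ and $\sum_kc_k^2=1$. Then $7/9\le\bar c^2\le16/9$. The numbers $\vartheta_k=2^{2-k}\theta/c_k$ satisfy
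$$\theta\tau\le\vartheta_k\le4\theta,\qquad2\sum_k\vartheta_k^2\le33\theta^2 .$$

We correct the error one component at a time, starting from $e_0=t$. Suppose $e_{k-1}\in Y$ and $\|e_{k-1}\|\le2^{2-k}\theta$. Apply Lemma 3 to the current family with vector $w^{(k)}$, target $e_{k-1}/c_k$ and scale $\vartheta_k$. This confines $P_YGw^{(k)}$ to the ball in $Y$ of radius $\vartheta_k/2$ around the target.

That ball has a $(\tau\vartheta_k/2)$-net with at most $(3/\tau)^m$ points. Keep only the matrices assigned to the most popular net point $a_k$, and set $e_k=e_{k-1}-c_ka_k$. Then $\|e_k\|\le c_k\vartheta_k/2=2^{1-k}\theta$.

The total loss in log-size is at most $33\theta^2d+k_0m\ln(3/\tau)\le40\theta^2d$. Hence every intermediate family is $s$-spread, as Lemma 3 requires. The surviving matrices satisfy
$$\|P_YGw-t\|\le\|e_{k_0}\|+\sum_kc_k\tau\vartheta_k/2\le4\theta\tau\le\tau/2 .$$
The matrix $P_{Y^\perp}G$ is fixed, so (F1) gives $\|P_{Y^\perp}Gw\|\le\tau/2$ with high probability. All failure probabilities sum to at most $Ck_0e^{-c\tau^2d}\le e^{-\tau^3d}$. ∎

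### C.3 Useful lemmata: wall workers

Wall worker $i$ is described by vectors $b_{ijk}\in\mathbb R^d$, for $0\le j\le T$ and $1\le k\le r$. Its matrix $Q_i$ projects onto the orthogonal complement of their span.

Define the *planted law* $\mathbb P$ as follows. Draw independent $w_j\sim\pi$, $\xi_{ijk}\sim\pi$ and uniform $k_j\in\{1,\dots,r\}$. Set
$$b_{ijk_j}=\sqrt{1-\tau^2}\,w_j+\tau\xi_{ijk_j},\qquad b_{ijk}=\xi_{ijk}\quad(k\ne k_j).$$
Let $W=\operatorname{span}(w_0,\dots,w_T)$. A pair $(i,i')$ is *regular* if all its vectors $\xi$ have norm at most $2$ and $Q_i+Q_{i'}\succeq\frac12P_{W^\perp}$. Both workers of a regular pair satisfy $\|Q_iw_j\|\le3\tau$. Let $\mathcal E$ be the event that more than $\tau n_0$ pairs are irregular.

**Lemma 5.** $\mathbb P(\mathcal E)\le2^{n_0}e^{-c\tau n_0d}$.

*Proof.* Condition on all $w_j$ and $k_j$, which makes the pairs independent. A pair has $2(T+1)r\le\tau d$ vectors $\xi$. By (F1) and (F2), except with probability $e^{-cd}$, their norms are at most $2$ and their projections onto $W^\perp$ form a matrix with singular values in $[0.9,1.1]$.

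Let $H_i,H_{i'}\subseteq W^\perp$ be the spans of the two workers' projected vectors. Unit vectors from these two spaces then have inner product at most $0.21/0.81<1/2$. Therefore $\|P_{H_i}+P_{H_{i'}}\|\le3/2$. Since $Q_i\succeq P_{W^\perp}-P_{H_i}$, and likewise for $i'$, the pair is regular. A union bound over sets of pairs finishes the proof. ∎

The adversary fixes the data $(w_j,k_j,(b_{ijk_j})_i)$ for $j=0,1,\dots$ in turn. It also maintains a product set $\mathcal R=\prod_i\mathcal B_i$ of possible values for the vectors $b$ that are not yet fixed. Let $|\mathcal R|$ be its measure when these vectors are *independent* with law $\pi$. Define the *risk*
$$\beta=\frac{\mathbb P(\text{the unfixed vectors lie in }\mathcal R,\text{ and }\mathcal E\text{ holds}\mid\text{fixed data})}{|\mathcal R|}.$$
The numerator includes the future plantings and the denominator does not. Initially $\beta=\mathbb P(\mathcal E)$. After the last planting, $\beta<1$ implies that some element of $\mathcal R$ avoids $\mathcal E$.

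**Lemma 6.**

*(a) If $\mathcal R$ is partitioned into at most $p$ product sets, one of them has measure at least $|\mathcal R|/(2p)$ and risk at most $2\beta$.*

*(b) Let $|\mathcal R|\ge e^{-nd\tau^{-3}}$ and $\pi(\mathcal W)\ge3/4$. The next data can be fixed with $w_j\in\mathcal W$ so that $|\mathcal R|$ decreases, and $\beta$ increases, by a factor of at most $e^{10nd\tau^3}$.*

*Proof.* (a) The parts of measure at least $|\mathcal R|/(2p)$ carry at least half of the measure. The measure-weighted average of the risks is at most $\beta$.

(b) Let $\ell_{ik}$ be the density, with respect to $\pi$, of $b_{ijk}$ under the independent law conditioned on $\mathcal B_i$. Put $D_{ik}=\mathrm{KL}(\ell_{ik}\pi\|\pi)$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{i,k}D_{ik}\le\ln(1/|\mathcal R|)\le nd\tau^{-3}.$$

Define $q_{ik}(w)=\mathbb E_\xi\,\ell_{ik}(\sqrt{1-\tau^2}\,w+\tau\xi)$. By reversibility of this Gaussian kernel, $q_{ik}\pi$ is the law of $\sqrt{1-\tau^2}\,b+\tau\xi$ for $b\sim\ell_{ik}\pi$. Couple $b$ with $b'\sim\pi$ by (F3). Joint convexity of relative entropy gives
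$$-\mathbb E_\pi\ln q_{ik}=\mathrm{KL}(\pi\|q_{ik}\pi)\le\frac{d}{2\tau^2}\mathbb E\|b-b'\|^2\le D_{ik}/\tau^2 .$$
Since $\mathbb E_\pi(\ln q_{ik})_+\le\mathbb E_\pi q_{ik}=1$, we get $\mathbb E_\pi(-\ln q_{ik})_+\le D_{ik}/\tau^2+1$.

Draw the next data from the planted law. Let $\mathcal R'$ be the resulting section of $\mathcal R$, let $\beta'$ be its risk, and put $X=|\mathcal R'|/|\mathcal R|$. The product structure gives
$$X=\prod_i\ell_{ik_j}(b_{ijk_j}),\qquad\bar X:=\mathbb E[X\mid w_j,k_j]=\prod_iq_{ik_j}(w_j).$$
Consequently,
$$\mathbb E(-\ln\bar X)_+\le\frac{nd\tau^{-3}}{r\tau^2}+n\le2nd\tau^3 .$$

Put $\Lambda=8nd\tau^3$. By Markov's inequality, $\bar X\ge e^{-\Lambda}$ and $w_j\in\mathcal W$ hold together with probability at least $1/2$. Hence the event $\mathcal A=\{w_j\in\mathcal W,\ X\ge e^{-\Lambda}/4\}$ satisfies $\mathbb E[X1_{\mathcal A}]\ge e^{-\Lambda}/4$. The tower property gives $\mathbb E[X\beta'1_{\mathcal A}]\le\beta$. So some outcome in $\mathcal A$ has $\beta'\le4e^\Lambda\beta$. ∎

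### C.4 Proof of Proposition 1

Divide the protocol into $T$ blocks, numbered from $0$. A block consists of $\lfloor\delta d\rfloor$ ticks or of $\lfloor\delta dn_0/2\rfloor$ exchanges. The adversary maintains a family for each link worker and the set $\mathcal R$. Every combination of the remaining inputs will be consistent with the transcript so far.

Each link family starts as the set of all admissible matrices, with $Y_i=\mathbb R^m$. By (F2) its size is at least $1/2$, so it is $2s$-spread.

The adversary also builds subspaces $\{0\}=U_{-1}\subset U_0\subset\dots\subset U_T=\mathbb R^d$. Put $V_j=U_j\cap U_{j-1}^\perp$, and fix an orthonormal basis of $V_j$ when it is created. Spaces with negative index are zero.

Finally, it chooses vectors $t_{ij}\in\mathbb R^m$. These are zero when $j\in\{-1,T\}$ or when the group of worker $i$ and the index $j$ differ in parity.

**The adversary in the parallel model.** In stage $j=0,\dots,T$, call the link group of the same parity as $j$ *active* and the other one *resting*. Stage $T$ has only Steps 1 and 2.

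*Step 1 (prepare).* Make each active family $2s$-spread by Lemma 2. If $j<T$ and $Y_i\ne\{0\}$, choose $t_{ij}\in Y_i$ of norm $\theta$. Otherwise put $t_{ij}=0$.

*Step 2 (plant).* The target of an active worker is $t_{ij}$, and that of a resting worker is $-t_{i,j-1}$. Let $\mathcal W$ be the set of $w$ such that

- the conclusion of Lemma 4 holds for every link worker and its target;
- $\|P_{U_{j-1}}w\|\le\tau$ and $|\|w\|-1|\le\tau$.

Choose $w_j\in\mathcal W$ by Lemma 6(b). Restrict each link family to the matrices that map $w_j$ to within $\tau$ of the target. For each resting worker with $t_{i,j-1}\ne0$, freeze the direction of $t_{i,j-1}$ without loss of size.

Let $v_j$ be the normalization of $P_{U_{j-1}^\perp}w_j$. The wall workers receive $v_0$ in stage $0$, before any communication.

*Step 3 (audit).* For each basis vector $u$ of $V_{j-1}$ and $V_{j-2}$, record $Q_iu$ for all wall workers and resting workers. The record is rounded to a $\tau$-net of the ball of radius $2$, which has at most $(5/\tau)^d$ points. Each resting family is restricted to its most popular record. These records are private to the adversary.

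*Step 4 (communicate).* Run block $j$. Each link worker always sends a bit that keeps at least half of its current family, and the family is restricted accordingly.

With this rule, the wall records and the block's transcript are functions of the wall inputs. Their level sets are product sets. Choose one by Lemma 6(a).

Write $Q=\frac1n\sum_iQ_i$. For each basis vector $u$ of $V_{j-2}$, the audits of stages $j-1$ and $j$ cover both link groups, and so determine $Qu$ to within $\tau$. Let $U_j$ be spanned by $U_{j-1}$, $w_j$ and these approximations. When $j=T-1$ the protocol has ended, and we also add $\hat x$.

**The steps are possible.** An active family is $2s$-spread after Step 1 and loses at most $41\theta^2d$ in log-size during its stage. Since $s=100\theta^2$, it is still $(s+40\theta^2)$-spread at the next planting. Thus Lemma 4 always applies. Also $\dim V_j\le\dim V_{j-2}+2\le T+2$ for $j<T$. A union bound and (F1) now give $\pi(\mathcal W)\ge3/4$.

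In one stage, the total loss in log-size over all workers is at most $CndT\ln(1/\tau)$. Over all stages it is at most $nd\tau^{-3}$. Thus Lemma 6(b) always applies.

Each freeze used to restore spreadness gains $2sd$ in log-size, and sizes never exceed $1$. So there are at most $n\tau^{-3}/(2s)+nT$ freezes in total. Exhausting one free subspace takes $m\ge\tau^{-4}$ freezes. Hence at most $n_0/4$ workers ever have $Y_i=\{0\}$.

**Changes in the point-to-point model.** Here the adversary decides only after block $j$ which workers hold the $j$-th link.

Let $\mathcal G_i^\circ$ be an active family after Step 1. A *short view* is a possible sequence of at most $\delta d$ further exchanges with worker $i$. There are at most $4^{\delta d+1}$ short views. Each determines the subset of $\mathcal G_i^\circ$ consistent with it. These subsets do not depend on $w_j$, because a link worker sees only its matrix and its own exchanges.

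Call such a subset *large* if its relative size is at least $e^{-41\theta^2d}$. Large subsets are $s$-spread.

In Step 2, give the active workers the target $0$. Require in addition that every $w\in\mathcal W$ satisfy the conclusion of Lemma 3 for every large subset of every active family, with target $t_{ij}$ and $\vartheta=\theta$. The extra failure probability is at most
$$2n\,4^{\delta d+1}e^{-\theta^2d/40000},$$
which is negligible by the choice of $\delta$.

After Step 4, consider an active worker with $t_{ij}\ne0$ that took part in at most $\delta d$ exchanges. The subset of $\mathcal G_i^\circ$ consistent with its view contains its current family, and is therefore large. *Replace* the current family by the matrices of this large subset that satisfy $\|P_{Y_i}Gw_j-t_{ij}\|\le\theta/2$. This preserves the transcript and all restrictions from earlier stages.

Next, restrict to the most popular point of a $\tau$-net of this ball in $Y_i$, and redefine $t_{ij}$ to be that point. We have $\|P_{Y_i^\perp}Gw_j\|\le\tau$, since this part of $G$ is shared with the replaced family. Therefore
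$$\|Gw_j-t_{ij}\|\le2\tau,\qquad\theta/2\le\|t_{ij}\|\le3\theta/2 .$$
The loss relative to $\mathcal G_i^\circ$ is at most $44\theta^2d$, so Lemma 4 applies at the next planting.

For every other active worker, redefine $t_{ij}=0$ and make its family $2s$-spread again. Fewer than $n_0/2$ workers take part in more than $\delta d$ exchanges of a block. The bounds on total loss and on the number of freezes are unchanged.

**Extracting the chain.** In both models, Lemmas 5 and 6 bound the final risk by
$$2^{n_0}e^{-c\tau n_0d}\big(2e^{10nd\tau^3}\big)^{T+1}<1 .$$
Choose wall inputs in $\mathcal R$ that avoid $\mathcal E$, and any matrix from each link family. On this input the protocol outputs $\hat x\in U_{T-1}$, so $\langle v_T,\hat x\rangle=0$. The construction also gives:

- $v_j\in V_j$ and $\|v_j-w_j\|\le3\tau$;
- $\|G_iw_j-(t_{ij}-t_{i,j-1})\|\le2\tau$ for every link worker and every $j$;
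- for each $i$, the vectors $t_{ij}$ have norm at most $2\theta$ and are orthogonal, because earlier ones were frozen;
- for each $j<T$, at least $n_0/4$ workers have $\|t_{ij}\|\ge\theta/2$.

Write $O_T(\tau)$ for a quantity of norm at most $CT^C\tau$. For link workers,
$$G_ix=\sum_{j<T}(z_j-z_{j+1})t_{ij}+G_ix_\perp+O_T(\tau)\|x\| .\tag{3}$$
Averaging over them gives
$$\sum_{j<T}(z_j-z_{j+1})^2\le C\,x^\top Qx+C\|x_\perp\|^2+O_T(\tau)\|x\|^2 .$$
The projectors onto $W$ and onto $\operatorname{span}(v_j)$ differ by $O_T(\tau)$. So the regular wall pairs give
$$\|x_\perp\|^2\le C\,x^\top Qx+O_T(\tau)\|x\|^2 .$$

For the reverse bound, use (3), the estimate $\|Q_iv_j\|\le6\tau$ for regular wall workers, and the fact that irregular ones make up at most a $\tau$ fraction of all workers. With $\mathbf v=\sum_jv_j$, we obtain
$$c\|Ex\|^2-O_T(\tau)\|x\|^2\le x^\top Qx\le C\|Ex\|^2+O_T(\tau)\|x\|^2,\qquad Q\mathbf v=O_T(\tau).\tag{4}$$
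The audits give
$$P_{U_{l+2}^\perp}QP_{U_l}=O_T(\tau)\qquad(l\le T-3).\tag{5}$$

Define $F:\mathcal H\to\mathbb R^d$ by $Fx_\perp=x_\perp$ and $Fv_j=v_0+\dots+v_j$ for $j<T$. Then
$$EF=I,\qquad FEx=x-z_T\mathbf v,\qquad\|F\|\le T.\tag{6}$$
Put $A_0=F^\top QF$. By (4) and (6), the spectrum of $A_0$ lies within $O_T(\tau)$ of $[c,C]$, and $E^\top A_0E=Q+O_T(\tau)$.

The map $F$ sends $V_l\cap\mathcal H$ into $U_l$. Up to a multiple of $\mathbf v$, it also sends $V_j\cap\mathcal H$ into $U_{j-1}^\perp$. By (4) and (5), the blocks of $A_0$ with $|j-l|>2$ are therefore $O_T(\tau)$. Set them to zero and call the result $A$.

Take $\tau=\zeta/(CT^C)$ with $C$ large. Then $M=E^\top AE$ is an $a$-chain for an absolute constant $a$, and $\|Q-M\|\le\zeta$. ∎

### C.5 Proof of Lemma 1

**Claim 1.** Let $k=\lceil\alpha^{-1/2}\rceil\le T$. For $l<k$,
$$\langle v_0,u\rangle^2\le2\langle v_l,u\rangle^2+2k\|Eu\|^2 .$$
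Averaging over $l$ gives $\langle v_0,u\rangle^2\le C\alpha^{-1/2}(\alpha\|u\|^2+\|Eu\|^2)$. The same argument applies to $v_T$. It remains to use $u^\top Mu\ge a\|Eu\|^2$.

**Claim 2.** We have $x^\top(M+\alpha I)x=z_0$. Claim 1 gives $z_0\le C\alpha^{-1/2}$, and $\alpha\|x\|^2\le z_0$.

**Claim 3.** We use exponential weights, as in [20]. Let $\Phi$ multiply $V_j$ by $e^{\lambda j}$, and write $|u|=\|\Phi u\|$. Since $A$ is banded and $\lambda$ is small,
$$\|\Phi A\Phi^{-1}-A\|\le4(e^{2\lambda}-1)/a\le a/2 .$$
Hence $|Au|\ge(a/2)|u|$ on $\mathcal H$. By Young's convolution inequality, the tail-sum map $(u_j)\mapsto(\sum_{l\ge j}u_l)$ has norm at most $2/\lambda$ for these weights. The same holds for sums over $l>j$.

Put $J=AEx$ and $J_j=\langle v_j,J\rangle$. The equation $E^\top J=v_0-\alpha x$ reads
$$J_\perp=-\alpha x_\perp,\qquad J_j=\alpha\sum_{l>j}z_l,\qquad\alpha\sum_{l=0}^Tz_l=1 .$$
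Therefore $|J|\le(2\alpha/\lambda)|x|$. By (6),
$$|x|\le\frac2\lambda|Ex|+|z_T|\,|\mathbf v|\le\frac{8\alpha}{a\lambda^2}|x|+\sqrt{2/\lambda}\,e^{\lambda T}|z_T| .$$
The coefficient of $|x|$ on the right is $1/2$. The Cauchy–Schwarz inequality now yields
$$\frac1\alpha=\sum_lz_l\le\sqrt{2/\lambda}\,|x|\le\frac4\lambda e^{\lambda T}|z_T| .$$
Since $a\le1$, we have $\lambda\ge4\sqrt\alpha$, and the claim follows. ∎

### C.6 Proof of Theorems 1 and 2

Let $\alpha,T,\lambda$ be as in Lemma 1, with $\alpha\ge3\mu/L$. Put
$$\sigma=c\,\alpha^{3/4}R,\qquad\zeta=\tfrac12\alpha^2e^{-\lambda T}.$$
Let $\sigma_i=\sigma n/(2n_0)$ for the first $2n_0$ workers and $\sigma_i=0$ for the rest. Define
$$f_i(x)=\frac L3\Big(\frac12x^\top(Q_i+\alpha I)x-\sigma_i\langle v_0,x\rangle\Big).$$
These functions are $L$-smooth and $\mu$-strongly convex, with $\|\nabla f_i(0)\|\le LR$.

Suppose a protocol stays within the budget of Proposition 1 on all inputs satisfying Assumption 1. Cut it off at that budget on other inputs, and take the input that the proposition provides. Then $x^*=\sigma(Q+\alpha I)^{-1}v_0$, and
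$$\|(Q+\alpha I)^{-1}-(M+\alpha I)^{-1}\|\le\zeta/\alpha^2=\tfrac12e^{-\lambda T}.$$
By Lemma 1, $\|x^*\|\le R$ if the constant in $\sigma$ is small, so Assumption 1 holds. Lemma 1 also gives $|\langle v_T,x^*\rangle|\ge\frac12\sigma\alpha^{-1/2}e^{-\lambda T}$.

We have $Q+\alpha I\succeq\frac12(M+\alpha I)$ and $\langle v_T,\hat x\rangle=0$. Claim 1 of Lemma 1, applied to $u=\hat x-x^*$, therefore gives
$$f(\hat x)-f(x^*)\ge c_1L\alpha R^2e^{-2\lambda T}\tag{7}$$
for an absolute constant $c_1\in(0,1)$.

It remains to choose the parameters. With $P=LR^2/\varepsilon$ and a large constant $C_1$, take
$$\alpha=\max\Big\{\frac{3\mu}L,\frac{C_1}P\Big\},\qquad T=\Big\lfloor\frac{\ln(c_1\alpha P/2)}{2\lambda}\Big\rfloor .$$
Assumption 2 makes $\alpha$ small, and $\alpha P\ge C_1$ gives $T\ge\alpha^{-1/2}$. Also $T/\zeta\le P^C$, so the dimension suffices for Proposition 1. The right side of (7) is at least $2\varepsilon$, so the protocol fails.

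Finally, $T\ge c\,\alpha^{-1/2}\ln(\alpha P)$. If $\alpha=3\mu/L$, this is at least $cK$ by the definition of $K$. If $\alpha=C_1/P$, it is at least $c\sqrt P\ge cK$. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 3

Put
$$g_i^k=\nabla f_i(x^k),\qquad u^k=k\nabla f(x^k),\qquad S^k=\sum_{l\le k}u^l,$$
and define the errors
$$p_i^k=S_i^k-\hat S_i^k,\qquad e_i^k=S_i^k-\tilde S_i^k,\qquad q^k=S^k-y^k,$$
with $e_i^0=0$. For such a sequence, let $[\cdot]^2$ be the sum of squared norms over $1\le k\le N$, averaged over $i$ where applicable. Let
$$\Delta^2=\frac1n\sum_i\sum_{k=2}^Nk^2\|g_i^k-g_i^{k-1}\|^2 .$$

**Compression errors.** We have $\|p_i^1\|\le LR$ and
$$p_i^{k+1}=(k+1)(g_i^{k+1}-g_i^k)+e_i^k+\tfrac{k+1}k(e_i^k-e_i^{k-1}).$$
Thus $[p]\le LR+\Delta+5[e]$. By (2), $[e]\le[p]/10+LR/5$. Hence $[p]\le2\Delta+4LR$.

Let $\bar p^k$ be the average of the $p_i^k$. For $k\ge2$, the vector compressed to form $y^k$ is $u^k-\bar p^k+q^{k-1}$, and $q^k$ equals $\bar p^k$ plus its compression error. Since $\|q^1\|\le LR$, inequality (2) gives
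$$[q]\le1.2LR+1.1[p]+0.1[u]+0.1[q].$$
Therefore
$$[q]\le[u]/9+3\Delta+7LR .\tag{8}$$

**Convergence.** Let $A_k=k(k+1)/2$, so that $k(z^k-x^k)=A_{k-1}(x^k-x^{k-1})$. Convexity and smoothness give
$$f(x^k)-f(x^*)\le\langle\nabla f(x^k),x^k-x^*\rangle,$$
$$f(x^k)-f(x^{k-1})\le\langle\nabla f(x^k),x^k-x^{k-1}\rangle-\frac1{2Ln}\sum_i\|g_i^k-g_i^{k-1}\|^2 .$$
Multiply these by $k$ and $A_{k-1}$ respectively, and sum over $k$. As $A_{k-1}\ge k^2/4$ for $k\ge2$,
$$A_N\big(f(x^N)-f(x^*)\big)\le\sum_k\langle u^k,z^k-x^*\rangle-\frac{\Delta^2}{8L}.$$

Now use $z^k=x^0-\gamma S^k+\gamma q^k$ and $\sum_k\langle u^k,S^k\rangle=\frac12\|S^N\|^2+\frac12[u]^2$. Together with (8), these give
$$\sum_k\langle u^k,z^k-x^*\rangle\le\frac{R^2}{2\gamma}+\gamma\Big([u][q]-\frac{[u]^2}2\Big)\le\frac{R^2}{2\gamma}+\gamma\big(18\Delta^2+98L^2R^2\big).$$
For $\gamma=1/(144L)$ the terms in $\Delta^2$ cancel. We obtain $A_N(f(x^N)-f(x^*))\le73LR^2$, which is the stated rate.

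**Message length.** By the recursions above and $L$-smoothness, all vectors compressed in iteration $k$ have norm at most $(CN)^{Ck}LR$. So $h=O(N\log N)$, and every message can be padded to a fixed length $O(d+\log N)$.

**Restarts.** Start with $x^0=0$ and $h_i=0$. If $\mu R^2\le\varepsilon$, one run with $N=\lceil13\sqrt{LR^2/\varepsilon}\rceil=O(K)$ suffices.

Otherwise take $N=\lceil35\sqrt{L/\mu}\rceil$. A run then gives $f(x^N)-f(x^*)\le\mu R^2/8$, and hence $\|x^N-x^*\|\le R/2$. It follows that $\|\nabla f_i(x^N)-h_i\|\le2.5LR$. Worker $i$ sends $\mathcal C(\nabla f_i(x^N)-h_i)$, which is added to $h_i$. By (2), the new error is at most $LR/2$.

The input conditions now hold at $x^N$ with radius $R/2$. After $O(\ln(1+\sqrt{\mu R^2/\varepsilon}))$ runs the error is at most $\varepsilon$, for a total of $O(K)$ iterations. Under Assumption 2 every message has $O(d)$ bits, which also proves the upper bounds of Corollary 1. ∎
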